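# Certifying Network Risks with Localized PAC-Bayes Priors via Mini-Batch Heating

Claude

*Autonomous unpublished manuscript*

## Abstract

Localized PAC-Bayes bounds tighten a risk certificate through the log-partition function of a tilted prior, which must be estimated before the certificate can be reported. The empirical bound of Dong (2025) estimates it from $M$ prior samples and recovers at most $\frac12\log(2M)$ nats. We instead start at the trained network and *heat* it, running a Markov chain on one mini-batch while the inverse temperature falls from $\beta$ toward zero. The resulting certificate is valid for every chain length, with no assumption on mixing. Even with no Markov step, its penalties are smaller than Dong's. If the chain has spectral gap $\gamma$, then $T\ge 8\beta/\gamma$ steps give a certificate whose mean is at most $(1-4\beta/(\gamma T))^{-1}$ times the localized bound with the *exact* partition function. No black-box certifier can improve the count $\beta/\gamma$ by more than logarithmic factors. On a simple problem with $N$ examples, heating certifies risk $O(1/N)$, whereas the exact localized bound is $\Omega(1/\log N)$ for every posterior.

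## 1 Introduction

A risk certificate is useful to a regulator or an engineer only if it can be computed, and only if the computed number keeps the guarantee of the theorem behind it. For large networks these two demands conflict, because the tightest certificates contain high-dimensional integrals.

PAC-Bayes theory [4] bounds the risk of a posterior $\rho$ through its divergence from a prior $\pi$. Catoni's localization [2, 3] reduces this divergence by tilting the prior toward small training loss. The whole saving comes from the normalizing constant of the tilted prior. Dong [1, Theorem 3.1] makes the bound fully empirical by estimating this constant from prior samples, but saving $s$ nats then takes at least $e^{2s}/2$ samples. Markov chain estimators are far more efficient. Certificates built on them, however, assume that the chain has converged [5, 6, 7], which can rarely be checked.

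We remove this assumption by choosing where the chain starts and which data it sees. It starts at the trained network, sees one random mini-batch, and records its losses as the temperature rises. The network itself is trained on all the data. The chain may estimate the normalizing constant very badly, and the certificate remains valid.

We make three contributions. (i) We prove an empirical localized bound that holds for any such chain and improves the penalties of [1] (Theorem 3.1). (ii) We show that $O(\beta/\gamma)$ steps reach the exact localized bound (Theorem 3.2). (iii) We show that this count is optimal up to logarithms, and that no other use of prior samples avoids the exponential cost (Theorem 3.3).

## 2 PAC-Bayes Preliminaries and Notation

Let $S=(z_1,\dots,z_N)$ be an i.i.d. sample and $\ell(\theta;z)\in[0,1]$ a loss. Write $R(\theta)$ for the population risk, $r_S(\theta)$ for the empirical risk, and $r_A(\theta)$ for the average loss on a mini-batch $A\subset\{1,\dots,N\}$. We write $\mu[f]=\int f\,d\mu$. All functions and kernels are jointly measurable. For a data-independent prior $\pi$, put $Z_S(s)=\pi[e^{-sr_S}]$. We use the Donsker–Varadhan formula $\log\pi[e^f]=\sup_\rho\{\rho[f]-\mathrm{KL}(\rho\|\pi)\}$.

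Let $g(y)=(e^y-y-1)/y^2$. Call $\lambda>0$ and $\xi_0\in(0,1)$ *admissible* if
$$\Delta=(1-\xi_0)\lambda-(1+\xi_0)g(\lambda/N)\lambda^2/N>0 .$$
This forces $\lambda<2N$. The *exact localized bound* ([2]; [1, Eq. 9]) states that with probability at least $1-\epsilon$, for all $\rho$,
$$\rho[R]\le \mathcal B(\rho):=\frac{\lambda\rho[r_S]+\mathrm{KL}(\rho\|\pi)+\log Z_S(\xi_0\lambda)+(1+\xi_0)\log\frac2\epsilon}{\Delta}.\tag{1}$$

Dong's Theorem 3.1 estimates these terms from $K$ posterior draws, $M$ prior draws $\tilde\theta_j$, and a mini-batch $A$ of size $m$. With localization parameter $\xi$, its right-hand side is
$$C_0\Big\{\hat r+\tfrac1\lambda\Big(\mathrm{KL}(\rho\|\pi)+\log\Big[\tilde Z+(1-e^{-\xi\lambda})\sqrt{\tfrac{L}{2M}}\Big]\Big)+\sqrt{\tfrac L{2K}}+(1+\xi)\sqrt{\tfrac L{2m}}+\tfrac{1+\xi/\alpha}{\lambda}\log\tfrac{2G}\epsilon\Big\}.\tag{2}$$
Here $\hat r$ estimates $\rho[r_S]$, $\tilde Z=\frac1M\sum_je^{-\xi\lambda r_A(\tilde\theta_j)}$, $G$ is the size of a parameter grid with ratios $\alpha,\zeta\in(\xi,1)$, and $L=\log(6G/\epsilon)$. The prefactor is $C_0=(1-\frac\xi\alpha)^{-1}(1-\frac{\alpha+\xi}{\alpha-\xi}g(y)y)^{-1}$ with $y=\lambda/(\zeta N)$.

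Since $\tilde Z\ge e^{-\xi\lambda}$, the square bracket in (2) is at least $(2M)^{-1/2}$. A billion prior draws therefore save fewer than 11 nats, although $-\log Z_S(\xi\lambda)$ can be of order $\xi\lambda$.

Finally, a Markov kernel $P$ that preserves a distribution $\nu$ has *gap* $\gamma\in(0,1]$ if $\mathrm{Var}_\nu(Pf)\le(1-\gamma)\mathrm{Var}_\nu(f)$ for all $f\in L^2(\nu)$. A reversible kernel with absolute spectral gap $\gamma$ has this property.

## 3 Empirical PAC-Bayes Bound by Heating

Fix $\lambda>0$ and integers $1\le m<N$, $T\ge1$, $M\ge0$. We tie the localization strength to the mini-batch size:
$$\xi=\frac mN,\qquad\beta=\xi\lambda,\qquad C=\frac{\lambda}{(N-m)(1-e^{-\lambda/N})}.$$
Draw a uniformly random mini-batch $A$ of size $m$ and prior samples $\tilde\theta_1,\dots,\tilde\theta_M$, independently of each other, of $S$, and of training. Define
$$\pi_t(d\theta)\propto e^{-(t/T)\beta r_A(\theta)}\pi(d\theta),\qquad 0\le t\le T .$$
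Let $P_t$ be any Markov kernel that preserves $\pi_t$ and **depends on the data only through the mini-batch**. A Metropolis-adjusted Langevin step is one example.

---

**Algorithm 1:** Mini-Batch Heating

**Input:** Trained parameters $\theta$.

1. Set $\theta_T=\theta$.
2. For $t=T-1,\dots,2$, draw $\theta_t\sim P_t(\theta_{t+1},\cdot)$.

**Output:**
$$\hat Z=\exp\Big(-\frac\beta T\sum_{t=2}^Tr_A(\theta_t)\Big)\cdot\frac{1+\sum_{j=1}^Me^{-(\beta/T)r_A(\tilde\theta_j)}}{M+1}.\tag{3}$$

---

To cover posteriors without a tractable density, call a random pair $(\theta,V)$ produced from $S$ a *weighted draw* if
$$\mathbf E[e^{-V}f(\theta)\mid S]\le\pi[e^{-\lambda r_S}f]\quad\text{for all }f\ge0.\tag{4}$$
There are two main cases.

- **Explicit posterior.** Take $\theta\sim\rho\ll\pi$ and $V=\lambda r_S(\theta)+\log\frac{d\rho}{d\pi}(\theta)$.
- **Cooling.** Draw $\theta'_0\sim\pi$. For $t=1,\dots,T'-1$, move to $\theta'_t$ by any kernel that preserves $e^{-(t/T')\lambda r_S}\pi$. Take $\theta=\theta'_{T'-1}$ and $V=\frac\lambda{T'}\sum_{t=0}^{T'-1}r_S(\theta'_t)$. This is annealed importance sampling [9], and its kernels may use all the data.

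**Theorem 3.1** (Empirical PAC-Bayes Bound by Heating). *Let $\epsilon\in(0,1)$.*

*(a) Let $\rho$ be any posterior computed from $S$. For $i=1,\dots,K$, independently draw a network from $\rho$, compute its average loss $\hat r_i$ on a fresh uniform batch from $S$ of any size, and heat it to obtain $\hat Z_i$. With probability at least $1-\epsilon$,*
$$\rho[R]\le C\Big\{\frac1K\sum_i\hat r_i+\frac1\lambda\Big(\mathrm{KL}(\rho\|\pi)+\frac1K\sum_i\log\hat Z_i\Big)+\delta\Big\},\tag{5}$$
*where $\delta=(1+\xi-\frac\xi T)\sqrt{\frac{\log(2/\epsilon)}{2K}}+\frac1\lambda\log\frac2\epsilon$.*

*(b) Let $(\theta,V)$ be a weighted draw, and heat $\theta$ once. With probability at least $1-\epsilon$,*
$$R(\theta)\le\hat{\mathcal B}:=\frac C\lambda\Big(V+\log\hat Z+\log\frac1\epsilon\Big).\tag{6}$$

*Proof sketch.* Because $\beta=m\lambda/N$, the weight $e^{-\lambda r_S}$ is $e^{-\beta r_A}$ times a factor involving only the other examples. The annealing identity and exchangeability show that $e^{-\beta r_A}/\hat Z$ has mean at most one when the starting point is drawn from $\pi$, however slowly the chain moves. The other examples are independent of this quantity and supply the usual exponential moment. Appendix A.1 has the details. $\square$

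At $T=1$ no Markov step is taken, and (5) can be compared with (2) term by term at $\xi=m/N$.

- The prefactor satisfies $C\le(1-\xi)^{-1}(1-\frac\lambda{2N})^{-1}\le C_0$.
- The mini-batch penalty $(1+\xi)\sqrt{L/(2m)}$ disappears.
- The radius $\sqrt{L/(2M)}$ becomes $1/(M+1)$, because $\hat Z\le\tilde Z+(1-e^{-\beta})/(M+1)$.
- Tuning over $G$ settings replaces $\epsilon$ by $\epsilon/G$, which leaves both terms of $\delta$ below their counterparts.

Part (b) certifies a single deployed network with no sampling penalty. The larger improvement comes from taking $T>1$.

**Theorem 3.2** (Cost of Reaching the Exact Bound). *Fix $S$. Suppose that every $P_t$ has gap $\gamma$ for every mini-batch, and that $\eta:=\beta/(\gamma T)\le1/8$. Let $\mathrm{KL}(\rho\|\pi)<\infty$.*

*(a) Given $A$, heat a draw from $\rho$, and put $D=\mathrm{KL}(\rho\|\pi_T)$. Then*
$$\mathrm{KL}(\rho\|\pi)+\beta\rho[r_A]+\mathbf E[\log\hat Z\mid A]\le\frac{D+\log2}{1-4\eta}.\tag{7}$$

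*(b) Let $(\lambda,\xi_0)$ be admissible with $\xi_0\lambda\ge2$, and take $m=\lceil\xi_0\lambda/(1-e^{-\lambda/N})\rceil$. Then $m<N$, and the certificate (6) for the explicit posterior $\rho$ satisfies*
$$\mathbf E\hat{\mathcal B}\le\frac{\mathcal B(\rho)}{1-4\eta}.\tag{8}$$

*(c) With the same parameters, obtain $(\theta,V)$ by cooling, using kernels of gap $\gamma$ and $T'\ge8\lambda/\gamma$. Then*
$$\mathbf E\hat{\mathcal B}\le\frac{\min_\rho\mathcal B(\rho)+1/\Delta}{1-4\eta}.$$

*Proof sketch.* Up to one small step, the left side of (7) is bounded by the total relative entropy that the chain dissipates. The gap converts this total into a bound on the Hellinger distances between the chain and its moving target. These distances in turn bound the bias of the recorded losses, so the dissipation bounds itself. For (b), averaging over $A$ shows that the mini-batch partition function is no larger in mean than the one in (1). See Appendix A.2. $\square$

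If $\hat Z$ were the true normalizer of $\pi_T$, the left side of (7) would equal $D$. The theorem uses one step per temperature and needs no burn-in, bounded starting density, or log-Sobolev inequality. The user need not know $\gamma$, since it affects only tightness. The condition $\xi_0\lambda\ge2$ excludes only cases where $-\log Z_S(\xi_0\lambda)<2$. The mean of (5) exceeds $\mathbf E\hat{\mathcal B}$ by at most $C\delta$. Part (c) gives a valid version of the Gibbs-optimized bound, whose estimation bias is listed as a limitation in [1, Section 6].

We next ask whether another method could be cheaper. An *instance* consists of a learning problem with a prior $\pi$, a data-independent $\pi$-reversible proposal kernel $Q$, and a learner that returns an atom $\hat\theta$ of $\pi$. A *black-box certifier* is told $k=-\log\pi(\{\hat\theta\})$ and receives a handle to $\hat\theta$. A handle reveals the $N$ training losses of its predictor and nothing else. Each of $q\ge1$ adaptive queries creates a new handle, either by drawing from $\pi$ or by applying $Q$ to an earlier handle. The *depth* of a handle is the number of applications of $Q$ that led to it.

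A certifier is *valid* if, on every instance, its output is at least $R(\hat\theta)$ with probability at least $3/4$. Algorithm 1 with Metropolis kernels and $\epsilon=1/4$ is a valid certifier that uses at most $T+M$ queries.

**Theorem 3.3** (Lower Bounds). *Consider a valid certifier with $q$ queries, and a learner that always returns a fixed atom $\theta^*$.*

*(a) On every such instance, if all depths are at most $h$, the output is at least*
$$1-\exp\Big(-\frac{k-(h+1)\log(10q)-2}N\Big)$$
*with probability at least $1/2$.*

*(b) On the look-up problem of Section 4.1, with parameters $d$ and $p$, the output is at least*
$$1-\exp\Big(-\frac1N\Big[\frac d{7\sqrt{1+pq}}-\log(60q)\Big]\Big)$$
*with probability at least $1/2$.*

*Proof sketch.* We hide many copies of the explored landscape in a region of small prior mass. Each copy of $\theta^*$ makes independent extra errors, and the learner selects a copy that makes none on $S$. The certifier cannot distinguish this instance from the original. See Appendix A.3. $\square$

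For an interpolating classifier, the unlocalized Occam bound is $1-e^{-(k+\log(1/\epsilon))/N}$. Part (a) with $h=0$ shows that no use of $q$ prior samples saves more than $\log q+O(1)$ nats over it. Part (b) gives the optimality of $\beta/\gamma$, as we show next.

## 4 Worked Examples

The calculations for this section are in Appendix B.

### 4.1 A Look-Up Problem

Let the input $x$ be uniform on $\{1,\dots,d\}$, with $d\ge2$ and label $\theta^*_x$. Use predictors $\theta\in\{0,1\}^d$, the uniform prior, the 0–1 loss, and $N=2\lceil2d\log d\rceil$. With probability $p\in(0,1]$, the proposal $Q$ resamples a uniformly chosen coordinate from the prior. Otherwise it does nothing. We certify $\theta^*$, which is the unique empirical minimizer once every input has been seen.

Take $\lambda=N$, $m=N/2$ and $M=0$. The Metropolis kernels have gap $\gamma=p/(2d)$, and $T=\lceil8\beta/\gamma\rceil$ gives
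$$\mathbf E\hat{\mathcal B}\le\frac{11+4\log(1/\epsilon)}N ,\tag{9}$$
where the mean now includes $S$. For $p=1$ this takes $O(N^2)$ steps. In contrast, (2) is at least $d\log2/(4N)=\Omega(1/\log N)$ whenever $M\le2^{d-1}$.

Suppose $1/p$ is at most polynomial in $d$. By Theorem 3.3(b), a valid certifier that outputs $O(1/N)$ with probability above $1/2$ needs
$$q=\Omega\Big(\frac{d^2}{p\log^2d}\Big)=\Omega\Big(\frac{\beta}{\gamma\log^3\beta}\Big).$$

Heating can also beat the exact bound. Give half the prior mass to an abstaining predictor with constant loss $d/(4N)$, which the kernels never enter or leave. Then (9) holds with 13 in place of 11. However, with probability at least $1-d^{-3}$, we have $\mathcal B(\rho)\ge d/(4N)$ for **every** posterior and all admissible parameters. The exact partition function charges for a region that the chain does not visit.

### 4.2 Smooth and Wide Networks

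We use the following result [20, Theorem 1]. If a $C^2$ potential on $\mathbb R^d$ is $\mu$-strongly convex and $\Lambda$-smooth, then random-walk Metropolis with proposal variance $1/(2\Lambda d)$ has gap at least $3\cdot10^{-5}\mu/(\Lambda d)$.

Suppose the loss is $C^2$ with Hessian norm at most $H$, and $\pi$ is an isotropic Gaussian with variance at most $1/(2\beta H)$. Every $\pi_t$ then has condition number at most 3, so Theorem 3.2 applies with $T=O(\beta d)$.

Large width can replace the small prior variance. Consider a two-layer network of width $n\ge4\beta^2$, with frozen output weights and a standard Gaussian prior. If we heat with the cross-entropy, the analogue of (7) holds with $T=O(\beta^3d)$, although the training loss is not convex.

### 4.3 Why the Kernels Must Not See the Other Examples

Add $2^d$ atoms to the look-up problem and keep the prior uniform. Let each new atom err independently on each example with probability $R_1$, where $2^d(1-R_1)^N=3$. With probability at least $0.95$, one of them has no training error.

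Conjugate the kernels by the transposition of this atom and $\theta^*$. They still preserve $\pi_t$, and heating the atom is now the same as heating $\theta^*$. Formula (6) would return $O(1/N)$, but the risk is $R_1=\Theta(1/\log N)$. Invariance alone therefore does not justify inserting an annealing estimate into a localized bound.

## 5 Related Work

Localization is due to Catoni [2, 3], and our starting point is Dong's empirical version [1]. Other bounds for empirical Gibbs priors use privacy [5] or stability [16, 21]. For a general posterior, they also contain the unknown normalizer. Priors fitted on part of the sample appear in [12, 13, 14], and our mini-batch is an instance of that idea. Single-draw bounds appear in [3, 16]. Pairing each posterior draw with its own examples follows [17].

Ujváry et al. [6] and Maurer, Mirzaei and Pontil [7] evaluate unlocalized Gibbs certificates by thermodynamic integration. Their guarantees require control of the sampler's error. Harel et al. [22] avoid mixing assumptions by a second-law argument, which cancels the partition function and does not estimate it.

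Identity (10) below is due to Jarzynski [8] and Neal [9]. Running the chain in reverse to assess an implicit distribution is the idea of Burda, Grosse and Salakhutdinov [10]; see also [11]. The added one in (3) is the exchangeability device also used for Besag–Clifford e-values [15]. Theorem 3.1 combines these ideas with a mini-batch prior. To our knowledge, it is the first localized certificate that is valid without mixing and provably reaches the exact bound in $O(\beta/\gamma)$ steps.

Lemma A.2 is due to Miclo [18]. Telescoping relative entropy is familiar from sampling theory [25], and annealing has been analyzed through transport action in [23, 24]. The logarithmic ceiling for prior sampling parallels the limits on estimating mutual information in [26]. Selecting among independent copies is the classical argument for the tightness of the Occam bound [27].

## 6 Limitations and Broader Impacts

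**Limitations.** We report no experiments. The gap may be very small for deep networks, and Theorem 3.2 then requires impractically many steps. That theorem controls the mean of the certificate. Kernels must be exactly invariant. Any setting tuned on examples outside the mini-batch must be covered by a union bound, so we tune over a grid, whereas (2) is stated for continuous parameters. The lower bounds concern black-box access and do not restrict methods that inspect the architecture.

**Broader Impacts.** An auditor who accepts the i.i.d. assumption can trust these certificates without trusting a convergence diagnostic. The certificates say nothing about distribution shift. Rerunning the procedure and reporting the best value requires a further union bound.

## 7 Conclusions

Heating a trained network on a mini-batch gives a localized PAC-Bayes certificate whose validity does not depend on the quality of the sampler. Under a spectral gap, it replaces exponentially many prior samples by $O(\beta/\gamma)$ Markov steps. This count is optimal for black-box certifiers up to logarithmic factors.

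## References

[1] W. Dong. Certifying deep network risks and individual predictions with PAC-Bayes loss via localized priors. NeurIPS, 2025.

[2] O. Catoni. A PAC-Bayesian approach to adaptive classification. Preprint, 2003.

[3] O. Catoni. *PAC-Bayesian Supervised Classification*. IMS Lecture Notes 56, 2007.

[4] D. McAllester. Some PAC-Bayesian theorems. COLT, 1998.

[5] G. K. Dziugaite, D. M. Roy. Data-dependent PAC-Bayes priors via differential privacy. NeurIPS, 2018.

[6] S. Ujváry, G. Flamich, V. Fortuin, J. M. Hernández-Lobato. Estimating optimal PAC-Bayes bounds with Hamiltonian Monte Carlo. arXiv:2310.20053.

[7] A. Maurer, E. Mirzaei, M. Pontil. Generalization of Gibbs and Langevin Monte Carlo algorithms in the interpolation regime. ICML, 2026.

[8] C. Jarzynski. Nonequilibrium equality for free energy differences. *Phys. Rev. Lett.*, 1997.

[9] R. M. Neal. Annealed importance sampling. *Statistics and Computing*, 2001.

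[10] Y. Burda, R. Grosse, R. Salakhutdinov. Accurate and conservative estimates of MRF log-likelihood using reverse annealing. AISTATS, 2015.

[11] R. Grosse, S. Ancha, D. M. Roy. Measuring the reliability of MCMC inference with bidirectional Monte Carlo. NeurIPS, 2016.

[12] A. Ambroladze, E. Parrado-Hernández, J. Shawe-Taylor. Tighter PAC-Bayes bounds. NeurIPS, 2006.

[13] Z. Mhammedi, P. Grünwald, B. Guedj. PAC-Bayes un-expected Bernstein inequality. NeurIPS, 2019.

[14] G. K. Dziugaite, K. Hsu, W. Gharbieh, G. Arpino, D. M. Roy. On the role of data in PAC-Bayes bounds. AISTATS, 2021.

[15] A. Dombowsky, B. E. Engelhardt, A. Ramdas. Besag–Clifford e-values for unnormalized testing. arXiv:2603.15845.

[16] O. Rivasplata, I. Kuzborskij, C. Szepesvári, J. Shawe-Taylor. PAC-Bayes analysis beyond the usual bounds. NeurIPS, 2020.

[17] F. Biggs. A note on the efficient evaluation of PAC-Bayes bounds. Preprint, 2022.

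[18] L. Miclo. Remarques sur l'hypercontractivité et l'évolution de l'entropie pour des chaînes de Markov finies. *Séminaire de Probabilités XXXI*, 1997.

[19] W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.

[20] C. Andrieu, A. Lee, S. Power, A. Q. Wang. Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles. arXiv:2211.08959.

[21] A. Maurer. Generalization of Hamiltonian algorithms. arXiv:2405.14469.

[22] I. Harel et al. Temperature is all you need for generalization in Langevin dynamics and other Markov processes. Preprint, 2025.

[23] W. Guo, M. Tao, Y. Chen. Complexity analysis of normalizing constant estimation: from Jarzynski equality to annealed importance sampling and beyond. arXiv:2502.04575.

[24] Y. He, T. Jiang, Z. Lei, S. Wang, C. Zhang. Understanding simulated annealing: from weak Poincaré inequalities to a discrete optimal transport framework. arXiv:2605.05877.

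[25] K. Balasubramanian et al. Towards a theory of non-log-concave sampling: first-order stationarity guarantees for Langevin Monte Carlo. COLT, 2022.

[26] D. McAllester, K. Stratos. Formal limitations on the measurement of mutual information. AISTATS, 2020.

[27] J. Langford. Tutorial on practical prediction theory for classification. *JMLR*, 2005.

## A Proofs

Heating and cooling are both cases of the following setting. An *annealing run* consists of distributions $\nu_i\propto e^{iu}\nu_0$ for $0\le i\le J$ and a Markov chain $X_0,\dots,X_{J-1}$ whose transition from $X_{i-1}$ to $X_i$ preserves $\nu_i$. If $X_0\sim\nu_0$, then for $f\ge0$,
$$\mathbf E\big[e^{\sum_{i<J}u(X_i)}f(X_{J-1})\big]=\nu_0[e^{Ju}f].\tag{10}$$
Indeed, weighting by $e^{u(X_{i-1})}$ turns the measure $e^{(i-1)u}\nu_0$ into $e^{iu}\nu_0$, and the next transition preserves that measure. Taking $\nu_0=\pi$, $u=-\lambda r_S/T'$ and $J=T'$ shows that cooling satisfies (4).

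### A.1 Proof of Theorem 3.1

Put $a=\lambda/N$, $v=1-e^{-a}$, and $\kappa=(N-m)v=\lambda/C$. Write $U=\beta r_A$ and $Z_t=\pi[e^{-tU/T}]$. Then $\hat Z=Fe^{-W}$, where
$$W=\frac1T\sum_{t=2}^TU(\theta_t),\qquad F=\frac{1+\sum_je^{-U(\tilde\theta_j)/T}}{M+1}.$$
Let $w(\theta)$ be the mean of $e^W$ over a run started at $\theta$. It depends on the data only through the mini-batch.

**Lemma A.1.** *The random variable*
$$\mathcal E=\frac1F\,\pi\Big[w\,e^{-U}\exp\Big(\kappa R-a\sum_{i\notin A}\ell(\cdot;z_i)\Big)\Big]$$
*has mean at most one. This remains true for any finite $U\ge0$ determined by the mini-batch, with $\pi_t\propto e^{-tU/T}\pi$.*

*Proof.* Condition on $A$, its examples, and the prior draws. The remaining examples are still i.i.d. By convexity, $e^{-a\ell}\le1-v\ell$, so $\mathbf Ee^{-a\ell(\theta;z)}\le e^{-vR(\theta)}$. By Tonelli's theorem, the conditional mean of $\mathcal E$ is at most $\pi[we^{-U}]/F$.

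Heating is an annealing run with $\nu_i=\pi_{T-i}$, $u=U/T$, $J=T-1$ and $X_i=\theta_{T-i}$. By (10), $\pi_T[w]=Z_1/Z_T$, that is, $\pi[we^{-U}]=Z_1$. For $T=1$ this holds because $w=1$.

Let $\tilde\theta_0$ be one more independent prior draw, and put $b_j=e^{-U(\tilde\theta_j)/T}\in(0,1]$. By exchangeability,
$$\mathbf E\frac{Z_1}F=\mathbf E\frac{(M+1)b_0}{1+\sum_{j\ge1}b_j}\le\mathbf E\frac{(M+1)b_0}{\sum_{j\ge0}b_j}=1.\qquad\square$$

Since $\beta=am$, we have $U+a\sum_{i\notin A}\ell(\cdot;z_i)=\lambda r_S$. Hence $\mathcal E=F^{-1}\pi[we^{\kappa R-\lambda r_S}]$.

**Single network.** Condition on $S$, $A$ and the prior draws. Averaging over the heating run and applying (4) with $f=we^{\kappa R}$ bounds the conditional mean of $e^{\kappa R(\theta)-V}/\hat Z$ by $\mathcal E$. Therefore
$$\mathbf E\exp\big(\kappa R(\theta)-V-\log\hat Z\big)\le1,\tag{11}$$
and Markov's inequality gives (6). For a general $U$ and an explicit posterior, the same argument gives (6) with $V=U(\theta)+a\sum_{i\notin A}\ell(\theta;z_i)+\log\frac{d\rho}{d\pi}(\theta)$.

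**Posterior average.** With probability at least $1-\epsilon/2$, we have $\mathcal E\le2/\epsilon$. Let $\overline W$ be the mean of $W$ over a run started from $\rho$. By Jensen's inequality, $\rho[\log w]\ge\overline W$. On the above event, Donsker–Varadhan gives
$$\kappa\rho[R]\le\lambda\rho[r_S]-\overline W+\mathrm{KL}(\rho\|\pi)+\log F+\log\tfrac2\epsilon .$$
Given $S$, $A$ and $\rho$, the variables $\hat r_i-W_i/\lambda$ are i.i.d. with mean $\rho[r_S]-\overline W/\lambda$. They lie in $[-\xi+\xi/T,\,1]$. By Hoeffding's inequality, with probability at least $1-\epsilon/2$, this mean exceeds their average by at most the first term of $\delta$. Substituting $\log\hat Z_i=\log F-W_i$ and taking a union bound proves (5). $\square$

### A.2 Proof of Theorem 3.2

**Lemma A.2** (Miclo [18]). *Let $P$ preserve $\nu$ with gap $\gamma$. If $\mathrm{KL}(\mu\|\nu)<\infty$ and $f=d\mu/d\nu$, then*
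$$\mathrm{KL}(\mu\|\nu)-\mathrm{KL}(\mu P\|\nu)\ge\gamma\,\mathrm{Var}_\nu\sqrt f .$$

*Proof.* If $Y\ge0$ and $\mathbf EY=1$, Jensen's inequality gives $\mathbf E[Y\log Y]\ge-2\log\mathbf E\sqrt Y\ge1-(\mathbf E\sqrt Y)^2$. By scaling, $\mathbf E[Y\log Y]-\mathbf EY\log\mathbf EY\ge\mathrm{Var}\sqrt Y$ for every integrable $Y\ge0$.

Let $X\sim\nu$ and $X'\sim P(X,\cdot)$. The density of $\mu P$ is $P^*f(X')=\mathbf E[f(X)\mid X']$, where $P^*$ is the adjoint of $P$. Apply the inequality to $f(X)$ conditionally on $X'$, and average. The difference of divergences is then at least $\mathrm{Var}_\nu\sqrt f-\mathrm{Var}_\nu(P^*\sqrt f)$. The operators $P^*$ and $P$ have the same norm on mean-zero functions, which proves the claim. $\square$

**Lemma A.3** (Self-bounding dissipation). *Consider an annealing run whose transitions have gap $\gamma$. Suppose $u$ is bounded below and has all exponential moments under $\nu_0$. Let $X_0\sim\mu_0$ with $D=\mathrm{KL}(\mu_0\|\nu_0)<\infty$. Suppose that, for some $\eta\le1/8$,*
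$$\max_{1\le i\le J}\nu_i[u]-\inf u\le\gamma\eta,\qquad\sum_{i=1}^J\mathrm{Var}_{\nu_i}(u)\le\tfrac32\gamma\eta.\tag{12}$$
*Then*
$$\Gamma:=D+\log\nu_0[e^{Ju}]-\mathbf E\sum_{i<J}u(X_i)\le\frac{D+1/2}{1-4\eta}.$$
*Condition (12) holds whenever $u$ takes values in an interval of length $\gamma\eta$.*

*Proof.* **Total dissipation.** Let $\mu_i$ be the law of $X_i$ for $i<J$. Put $\mu_J=\nu_J$, which corresponds to a final transition of gap one. We have
$$\mathrm{KL}(\mu_{i-1}\|\nu_i)=\mathrm{KL}(\mu_{i-1}\|\nu_{i-1})-\mu_{i-1}[u]+\log\nu_{i-1}[e^u].$$
All terms are finite by induction, since finite divergence and exponential moments make $u$ integrable. The logarithms sum to $\log\nu_0[e^{Ju}]$, so
$$\Gamma=\sum_{i=1}^J\big(\mathrm{KL}(\mu_{i-1}\|\nu_i)-\mathrm{KL}(\mu_i\|\nu_i)\big).$$
Let $f_i=d\mu_{i-1}/d\nu_i$ and $H_i^2=\mathrm{Var}_{\nu_i}\sqrt{f_i}$. Lemma A.2 gives $\sum_iH_i^2\le\Gamma/\gamma$.

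**Bias of one step.** By Jensen's inequality, $\log\nu_{i-1}[e^u]=-\log\nu_i[e^{-u}]\le\nu_i[u]$. Thus
$$\Gamma-D\le\sum_i\big(\nu_i[u]-\mu_{i-1}[u]\big).$$
Fix $i$. Put $\bar u=u-\nu_i[u]\ge-\gamma\eta$, $s=\nu_i[\sqrt{f_i}]\le1$ and $\sigma_i^2=\nu_i[\bar u^2]$. Expanding $f_i$ around $s^2$ and using Cauchy–Schwarz gives
$$\mu_{i-1}[\bar u]=\nu_i\big[\bar u(\sqrt{f_i}-s)^2\big]+2s\,\nu_i\big[\bar u(\sqrt{f_i}-s)\big]\ge-\gamma\eta H_i^2-2\sigma_iH_i .$$

**Combining the estimates.** Summing over $i$ and using Cauchy–Schwarz again,
$$\Gamma-D\le\eta\Gamma+2\sqrt{\tfrac32\eta\Gamma}\le4\eta\Gamma+\tfrac12 .$$
Rearranging gives the bound.

**Bounded increments.** Let $u$ range over an interval of length $c=\gamma\eta\le1/8$. The first condition in (12) is immediate. Define $\nu_y\propto e^{yu}\nu_0$ for real $y$. For $y\in[i-1,i]$ we have $d\nu_y/d\nu_i\ge e^{-c}$, so $\sigma_i^2\le e^c\,\mathrm{Var}_{\nu_y}(u)$. Since $\frac d{dy}\nu_y[u]=\mathrm{Var}_{\nu_y}(u)$, integration gives $\sum_i\sigma_i^2\le e^c(\nu_J[u]-\nu_0[u])\le\frac32c$. $\square$

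**Proof of (a).** Apply Lemma A.3 to heating, where $u=U/T\in[0,\gamma\eta]$ and $\mu_0=\rho$. Here $\Gamma=D+\log(Z_1/Z_T)-\overline W$. If $T=1$, then $\Gamma=D$ and the conclusion of the lemma is trivial. We also have $D=\mathrm{KL}(\rho\|\pi)+\rho[U]+\log Z_T$, $F\le1$, and $-\log Z_1\le\pi[U]/T\le\eta$. Hence
$$\mathrm{KL}(\rho\|\pi)+\rho[U]+\mathbf E[\log\hat Z\mid A]\le\Gamma-\log Z_1\le\frac{D+5/8}{1-4\eta}.$$
Since $5/8<\log2$, this proves (7).

**Proof of (b).** We first compare denominators. We have $mv\le\xi_0\lambda+v$, $Nv\ge\lambda-\lambda^2/(2N)$, and $v\le\lambda/N\le\xi_0\lambda^2/(2N)$. Because $g\ge1/2$,
$$\kappa\ge(1-\xi_0)\lambda-(1+\xi_0)\frac{\lambda^2}{2N}\ge\Delta>0 .$$
In particular, $m<N$.

Next we compare partition functions. A continuous convex function of a sum has no larger mean under sampling without replacement than with replacement [19, Theorem 4]. Thus, for every $\theta$,
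$$\mathbf E_Ae^{-\beta r_A(\theta)}\le\Big(\frac1N\sum_ie^{-a\ell(\theta;z_i)}\Big)^m\le e^{-mvr_S(\theta)}\le e^{-\xi_0\lambda r_S(\theta)}.$$
Integrating over $\pi$ and applying Jensen's inequality gives $\mathbf E_A\log Z_T\le\log Z_S(\xi_0\lambda)$.

Finally, $\mathbf EV=\lambda\rho[r_S]+\mathrm{KL}(\rho\|\pi)$ and $\lambda r_S\ge\beta r_A$. The quantity $\mathbf EV-\mathrm{KL}(\rho\|\pi)-\beta\rho[r_A]+\log\frac1\epsilon$ is therefore nonnegative. Adding it to (7) gives
$$\kappa\,\mathbf E[\hat{\mathcal B}\mid A]\le\frac{\mathbf EV+\log Z_T+\log\frac2\epsilon}{1-4\eta},\tag{13}$$
and the right side is nonnegative. Averaging over $A$ and using the two comparisons proves (8).

**Proof of (c).** Let $\rho$ be the law of the cooled network. For bounded $\psi$, apply (4) to $f=e^{\psi+\lambda r_S}$. Jensen's inequality gives $\rho[\psi]-\log\pi[e^\psi]\le\mathbf EV-\lambda\rho[r_S]$. The supremum of the left side over $\psi$ is $\mathrm{KL}(\rho\|\pi)$. Hence $\mathbf EV\ge\lambda\rho[r_S]+\mathrm{KL}(\rho\|\pi)$, which is all that (13) requires.

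Apply Lemma A.3 to cooling, with $D=0$ and $\eta=1/8$. It gives $\mathbf EV\le-\log Z_S(\lambda)+1$. By Donsker–Varadhan, $-\log Z_S(\lambda)=\min_{\rho'}\{\lambda\rho'[r_S]+\mathrm{KL}(\rho'\|\pi)\}$. Substitute this into (13) and conclude as in (b). $\square$

### A.3 Proof of Theorem 3.3

Consider an auxiliary problem $(\Theta',\pi',Q',\ell')$ on the same data, with $Q'$ reversible for $\pi'$ and a distinguished atom $o$. In the *hybrid experiment*, the initial handle points to $o$, and its descendants use $Q'$ and $\ell'$. Prior draws and their descendants use the original problem, and the certifier is told the original $k$.

**Lemma A.4** (Cloning). *Suppose $\pi'(\{o\})=e^{s-k}$, and the hybrid transcript is within total variation $1/10$ of the original transcript. Then, with probability at least $1/2$, the output of a valid certifier on the original instance is at least*
$$R_1=1-e^{-(s-\log(60q))/N}.$$

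*Proof.* We may take outputs to be nonnegative, so assume $s>\log(60q)$. Put $I=\lfloor e^s/(10q)\rfloor\ge e^s/(20q)$.

Form the disjoint union of $\Theta$ and $I$ copies of $\Theta'$. Give each copy the prior $e^{-s}\pi'$, and give $\Theta$ the prior $(1-Ie^{-s})\pi$. Let the proposal act within each component, so that it is reversible. Append independent Bernoulli$(R_1)$ bits $\omega_1,\dots,\omega_I$ to each example. The $j$-th copy of $o$ has loss $\max\{\ell'(o;z),\omega_j\}$, and all other losses are unchanged.

The learner returns the first copy of $o$ whose bit vanishes on all $N$ examples, or the first copy if there is none. Its output always has prior mass $e^{-k}$ and risk at least $R_1$.

Since $I(1-R_1)^N\ge3$, a copy with vanishing bits exists except with probability at most $e^{-3}<1/20$. Some prior draw lands outside $\Theta$ with probability at most $qIe^{-s}\le1/10$. Outside these two events, the transcript can be coupled to equal the hybrid transcript. It is therefore within total variation $1/4$ of the original.

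By validity, the output on the new instance is at least $R_1$ with probability at least $3/4$. On the original instance, this probability is at least $1/2$. $\square$

**Proof of (a).** Let $\Theta'$ consist of the paths $(\theta^*,\theta_1,\dots,\theta_t)$ with $0\le t\le h$. A path has the loss of its endpoint, and $o$ is the path of length zero. On paths of length $t$, let $\pi'$ be proportional to $(10q-1)^t$ times the law of $t$ steps of $Q$ from $\theta^*$. The normalizer is $\sum_{t\le h}(10q-1)^t\le(10q)^h$. Hence $s\ge k-h\log(10q)$.

With probability $1-\frac1{10q}$, the kernel $Q'$ appends a $Q$-step, or stays put if $t=h$. Otherwise it deletes the last step, or stays put if $t=0$. It is reversible because
$$(10q-1)^t\Big(1-\frac1{10q}\Big)=\frac{(10q-1)^{t+1}}{10q}.$$
The certifier never moves a handle of depth $h$. The hybrid and original transcripts can thus be coupled to agree unless the second branch of $Q'$ occurs, which has probability at most $1/10$. Apply Lemma A.4 and use $\log6<2$.

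**Proof of (b).** Let $\Theta'$ be the same cube with the same loss, and let $o=\theta^*$. Put $\tau=1/(6\sqrt{1+pq})$. Under $\pi'$, each coordinate independently agrees with $\theta^*$ with probability $(1+\tau)/2$. The kernel $Q'$ acts like $Q$, but resamples from $\pi'$.

Each move uses three random choices: whether to act, which coordinate to resample, and, if it acts, whether the new value agrees with $\theta^*$. The divergence from the original law of these choices to their hybrid law is $-\frac p2\log(1-\tau^2)$. The transcript is a function of $q$ such independent triples and of randomness common to both experiments. The divergence between the transcripts is therefore at most
$$\frac{qp\tau^2}{2(1-\tau^2)}\le\frac1{70}.$$
By Pinsker's inequality, their total variation distance is below $1/10$. Finally, $s=d\log(1+\tau)\ge6d\tau/7=d/(7\sqrt{1+pq})$. Apply Lemma A.4. $\square$

## B Details of the Examples

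### B.1 Look-Up Problem

**Gap and certificate.** Let $n_x$ count the occurrences of $x$ in $A$. Then $U=\sum_xn_x\mathbf 1\{\theta_x\ne\theta^*_x\}$, so every $\pi_t$ is a product measure. The Metropolis update of coordinate $x$ has second eigenvalue $(1-e^{-tn_x/T})/2\in[0,\frac12]$. The nontrivial eigenvalues of $P_t$ therefore lie in $[0,1-p/(2d)]$.

For $\rho=\delta_{\theta^*}$, we have $D=\sum_x\log(1+e^{-n_x})$. With $v=1-1/e$ and $m\ge2d\log d$,
$$\mathbf ED\le d(1-v/d)^m\le1 .$$
Since $r_S(\theta^*)=0$, inequality (7) gives $\mathbf E\hat{\mathcal B}\le(2+2\log2+\log\frac1\epsilon)/(Nv/2)$, which implies (9). By (11), the negative part of $V+\log\hat Z$ has mean at most one. For fixed $\epsilon$, Markov's inequality then gives $\hat{\mathcal B}=O(1/N)$ with probability at least $0.9$.

**Comparisons.** For $M\le2^{d-1}$, expression (2) is at least $(d\log2-\frac12\log(2M))/(2N)\ge d\log2/(4N)$.

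By Theorem 3.3(b), an output of $O(1/N)$ with probability above $1/2$ requires $d/(7\sqrt{1+pq})\le\log(60q)+O(1)$. Either $q>d^2/p$, or the right side is $O(\log d)$. Both cases give $q=\Omega(d^2/(p\log^2d))$. The stated form follows from $\beta/\gamma=\Theta(d^2\log d/p)$.

**Abstention.** The heating run is unchanged, and $V$ increases by $\log2$. This gives the constant 13.

Every input appears in $S$ with probability at least $1-de^{-N/d}\ge1-d^{-3}$. On this event, for $0\le s\le2N$, the partition function of the cube is at most
$$\Big(\frac{1+e^{-s/N}}2\Big)^d\le e^{-sR_0},\qquad R_0=\frac d{4N}.$$
The inequality holds because $y\mapsto-\log\frac{1+e^{-y}}2$ is concave, vanishes at $0$, and exceeds $1/2$ at $y=2$. Hence $\frac12e^{-sR_0}\le Z_S(s)\le e^{-sR_0}$. By Donsker–Varadhan, the numerator of (1) is at least
$$\log Z_S(\xi_0\lambda)-\log Z_S(\lambda)+\log2\ge(1-\xi_0)\lambda R_0 .$$
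Since $\Delta\le(1-\xi_0)\lambda$, we obtain $\mathcal B(\rho)\ge R_0$.

### B.2 Wide Two-Layer Networks

Let $f(x;\theta)=n^{-1/2}\sum_{j=1}^ns_j\phi(\langle\theta^{(j)},x\rangle)$, with fixed signs $s_j$ that sum to zero. Assume $\|x\|\le1$, labels $y=\pm1$, and $\phi\in C^2$ with $|\phi'|,|\phi''|\le1$. Let $\pi=\mathcal N(0,I_d)$, $\beta\ge1$ and $n\ge4\beta^2$. Heat with
$$U=\frac\beta m\sum_{i\in A}\log\big(1+e^{-y_if(x_i;\theta)}\big).$$
Appendix A.1 shows that the resulting certificate is valid for any loss in $[0,1]$.

We have $\|\nabla f\|\le1$ and $\|\nabla^2f\|\le n^{-1/2}$. Hence $U$ is $\beta$-Lipschitz and $-\frac12I_d\preceq\nabla^2U\preceq(\frac\beta4+\frac12)I_d$. Each $\pi_t$ has a $\frac12$-strongly convex, $2\beta$-smooth potential. By [20], $\gamma=\Omega(1/(\beta d))$, and the Poincaré inequality gives $\mathrm{Var}_{\pi_t}(U)\le2\beta^2$.

Also $\pi[f]=0$ and $\mathrm{Var}_\pi(f)\le1$, so $\pi_t[U]\le\pi[U]\le\beta(\log2+1)\le2\beta$. Thus (12) holds for $u=U/T$ with $\eta=2\beta^2/(\gamma T)$, and $\pi[U]/T\le\eta$. Once $T\ge16\beta^2/\gamma=O(\beta^3d)$, the proof of Theorem 3.2(a) gives (7) with this $\eta$ and with $U$ in place of $\beta r_A$.
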